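\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ncorr}{n_{\mathrm{corr}}}
\newcommand{\none}{n_{\mathrm{one}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}

\begin{document}

\title{Sparse Binary Regression Below the Phase Transition. Posterior Marginals and the Recovery of One Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y=X\beta^*+W$, where $X$ is an $n\times p$ standard Gaussian matrix, $W$ is Gaussian noise of variance $\sigma^2$, and $\beta^*$ is a uniformly random binary vector with $k$ ones. The ``all-or-nothing'' phenomenon is the jump of the recoverable fraction of the support from zero to one at $n^*=2k\log(p/k)/\log(1+k/\sigma^2)$. It leaves open what can be learnt about $o(k)$ coordinates with fewer samples. We answer this question for essentially all noise levels, whenever $k$ and $p/k$ exceed every power of $\log p$.
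\begin{enumerate}
\item[(a)] For $n\le(1-\epsilon)n^*$, simultaneously for all $j$, the posterior odds of $\beta^*_j=1$ are
\[
(1+o(1))\,\frac kp\,\exp\Big(\frac{X_j^TY-n/2}{k+\sigma^2}\Big),
\]
and any bounded number of coordinates are asymptotically independent. Hence ranking the columns by their correlation with $Y$ is asymptotically optimal among all estimators, for every list size.
\item[(b)] For $k=p^{\theta+o(1)}$ with $0\le\theta<1$, the sharp threshold for finding even one coordinate of the support is $\min\{n^*,\,2(k+\sigma^2)(\sqrt{\log p}-\sqrt{\log k})^2\}$. Gamarnik and Zadik conjectured that this task is impossible below $\sigma^2\log p$. The conjecture holds in the regime of their all-or-nothing theorem and fails in general.
\item[(c)] We compute the exponent of the number of true coordinates in the best list of each size. For an explicit range of parameters there is a third phase between ``nothing'' and ``all'', in which a fractional power of $k$ coordinates can be found, and no more.
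\end{enumerate}
\end{abstract}

\section{Introduction}

This paper concerns the linear model
\[
Y=X\beta^*+W,
\]
where $X\in\R^{n\times p}$ has i.i.d.\ $N(0,1)$ entries, $W\in\R^n$ has i.i.d.\ $N(0,\sigma^2)$ entries, and $\beta^*\in\{0,1\}^p$ has $k$ ones. A statistician sees $(X,Y)$ and looks for the support of $\beta^*$. Most of the theory asks for the whole support, or for a positive fraction of it. In applications such as gene selection the sample is often too small for either goal. One then hopes for a few reliable variables, or for a short list which contains some. This leads to two questions.
\begin{center}
\textit{How many samples are needed to find one coordinate of the support?\\
Below the recovery threshold, what do the data say about each coordinate?}
\end{center}

The recovery threshold is
\[
n^*=\frac{2k\log(p/k)}{\log(1+k/\sigma^2)}.
\]
Gamarnik and Zadik \cite{GZ17} proved that the least squares estimator finds almost all of the support above $n^*$ and misses almost all of it below $n^*$. Their assumptions include $k\le\exp(\sqrt{C\log p})$ and $\sigma^2=o(k)$, under which their expression for $n^*$ is equivalent to ours. When $\sigma^2=o(k)$, the threshold lies far below the $2k\log p$ samples used by LASSO \cite{Wai09}. They made two conjectures on how far the negative half of their theorem extends. The first is that no estimator finds a positive fraction of the support when $n<n^*$. The second is that no estimator finds even one of its coordinates when $n<n_{\rm inf,1}=\sigma^2\log p$.

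Reeves, Xu and Zadik \cite{RXZ19} proved the first conjecture for $k\le p^{1/2-\delta}$ and $k/\sigma^2$ above a large constant. Bounds for partial recovery appear in \cite{SC17}, and all-or-nothing results for nearly linear sparsity in \cite{LBM20}. These results concern the mean squared error or the fraction of errors. Such averages do not change if $\sqrt k$ true coordinates are revealed, so they do not address the second conjecture.

The usual way to bound what is known about one coordinate is to reveal the others, see for example \cite{GJWY12}. This leaves noise of variance $\sigma^2$. In contrast, the simple method of ranking the correlations $X_j^TY$, known as screening or marginal regression \cite{FL08,FRG09,GJWY12}, treats the other coordinates as noise and faces the variance $k+\sigma^2$. The resulting sample sizes differ by the factor $1+k/\sigma^2$, which can be arbitrarily large. Sharp results are available for the different problem of detecting whether a signal is present \cite{ITV10,ACCP11,RXZ19}. When $n$ and $p$ are proportional, the mean squared error is given by the replica formula \cite{RP19}, and finite-dimensional posterior marginals were recently studied by leave-one-out methods in \cite{SS26}. We know of no earlier description of the posterior marginals for sublinear $k$ that is uniform in the coordinate and valid up to $n^*$. Uniformity is essential here, because an estimator reports the most extreme of $p$ coordinates.

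\subsection*{Results}
We show that $k+\sigma^2$ is the correct variance all the way up to $n^*$.
\begin{enumerate}
\item[(a)] For $n\le(1-\epsilon)n^*$ we compute every posterior probability $\pr(\beta^*_j=1\mid X,Y)$ up to a factor $1+o(1)$. To this accuracy it depends on the data only through $X_j^TY$. The posterior law of any bounded set of coordinates is a product, again uniformly. So unlimited computation does no better than screening, even if the noise is exponentially small and slightly more samples would reveal almost the whole support.

\item[(b)] We prove that the threshold for finding one coordinate is
\[
\none=\min\{n^*,\ncorr\},\qquad \ncorr=2(k+\sigma^2)\big(\sqrt{\log p}-\sqrt{\log k}\big)^2 .
\]
If $\sigma^2=o(k)$ and $k\le p^{1-\Omega(1)}$, then $\none=n^*$, so finding one coordinate takes as many samples as finding almost all of them. This proves the second conjecture of \cite{GZ17} with $n_{\rm inf,1}$ replaced by the much larger, and optimal, value $n^*$. On the other hand, if $k=\sigma^2=p^{4/9}$, then $\none\sim\frac49\,n_{\rm inf,1}$ while $n^*\approx1.6\,n_{\rm inf,1}$, and the conjectured statement fails.

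\item[(c)] For $k=p^{\theta+o(1)}$ we determine, up to a factor $p^{o(1)}$, the largest expected number of true coordinates in a list of any given size. When $\ncorr<n<n^*$, the longest list that is almost entirely correct has size $p^{\gamma^*+o(1)}$ for an explicit $\gamma^*\in(0,\theta)$.
\end{enumerate}
The new content of (b) and (c) lies in the impossibility statements. The analysis of screening is a routine extreme value computation, and $\ncorr$ corresponds to the known threshold of the maximum test in the Gaussian sequence model \cite{DJ04}.

\subsection{Methods}
Let $F(Y)$ be the log-likelihood ratio between our model and the pure noise model, in which $Y$ is independent of $X$ and has the same variance. The conditional second moment method of \cite{RXZ19} shows that $F(Y)$ is close to zero in their regime. This cannot be extended to all $k$, since for $k\gg\sqrt p$ the two models can be distinguishable well below $n^*$ \cite[Appendix C]{RXZ19}. We make no attempt to locate $F(Y)$. Exchanging two columns in the support shifts $Y$ by a Gaussian vector $g$, and we prove that $F(Y+g)-F(Y)=o(1)$ outside an event of superpolynomially small probability.

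The proof has three steps. First, two posterior samples have a small overlap, with an exponential tail bound. This is a truncated second moment computation, combined with the planting argument of \cite{ACO08}. Second, the conditional density of one response, given $X$ and the other responses, is close to a Gaussian density. Conditional central limit theorems for random projections go back to \cite{Sud78,DF84}, and the idea of applying one to the posterior and a fresh row of $X$ is due to Reeves and Pfister \cite{RP19,Ree17}. Their bounds are on expected relative entropy and deteriorate polynomially as the noise vanishes. We need a version which controls two derivatives of the log-density far into the tails and tolerates exponentially small noise. Third, we move from $Y$ to $Y+g$ one sample at a time. The intermediate points can have a law nearly singular to that of $Y$, and we control them by a stopping time argument.

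\paragraph{Organization}
Section~\ref{sec:main} states the results. Section~\ref{sec:overlap} bounds the overlap, and Section~\ref{sec:stable} proves the stability of $F$. Section~\ref{sec:proof} derives the formula for the marginals, and Section~\ref{sec:lists} its consequences. Open questions are collected at the end.

\section{Model and the Main Results}\label{sec:main}

The support $S^*$ of $\beta^*$ is a uniformly random $k$-subset of $[p]$, and $S^*,X,W$ are independent. The parameters $n,k$ and $\sigma>0$ are functions of $p$, and $p\to\infty$. We write $X_j$ for the $j$-th column of $X$, and $X_T=\sum_{j\in T}X_j$. Throughout, $\epsilon\in(0,1)$ is fixed and
\[
v=k+\sigma^2,\qquad \mu=\sqrt{n/v},\qquad L=\log p,\qquad \Lambda=\log(p/k),\qquad M=\min\{k,p/k\}.
\]
We use two assumptions.
\begin{enumerate}
\item[(A1)] $\sigma^2\le p^{O(1)}$ and $n^*\to\infty$.
\item[(A2)] $\log M/\log\log p\to\infty$.
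\end{enumerate}
The condition $n^*\to\infty$ allows any signal-to-noise ratio with $\log(1+k/\sigma^2)=o(k\Lambda)$. Assumption (A2) says that every fixed power of $L$ is $M^{o(1)}$. It holds when $k=p^{\theta+o(1)}$ with $0<\theta<1$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $p^{-\omega(1)}$, that is, $O(p^{-A})$ for every fixed $A$. We often intersect polynomially many such events. In each case the bounds are uniform, either explicitly or by symmetry.

Define
\[
\pi_j=\pr(j\in S^*\mid X,Y),\qquad b_j=\frac kp\exp\Big(\frac{X_j^TY-n/2}{v}\Big).
\]

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and $n\le(1-\epsilon)n^*$. There is $c>0$, depending only on $\epsilon$, such that the following hold.
\begin{enumerate}
\item[(a)] W.o.p., for all $j\in[p]$,
\[
\frac{\pi_j}{1-\pi_j}=\big(1+O(M^{-c})\big)\,b_j .
\]
\item[(b)] For every fixed $m$, w.o.p., for all $T\subseteq U\subseteq[p]$ with $|U|\le m$,
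\[
\pr(S^*\cap U=T\mid X,Y)=\big(1+O(M^{-c})\big)\frac{\prod_{j\in T}b_j}{\prod_{j\in U}(1+b_j)} .
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. The range of $n$ cannot be enlarged. If $(1+\epsilon)n^*\le n\le2(1-\epsilon)v\Lambda$, then for a random $j\in S^*$ we have $\pi_j\to1$ and $b_j\to0$ in probability, by Lemmas~\ref{lem:all} and~\ref{lem:coupling} below. For small $\epsilon$ this interval is nonempty as soon as $k/\sigma^2$ is bounded away from zero.

For $1\le m\le p$ let
\[
\OPT(m)=\max_{\widehat S}\ \E|\widehat S\cap S^*|,
\]
where the maximum is over all estimators $\widehat S=\widehat S(X,Y)$ with $|\widehat S|=m$. Thus $\OPT(1)$ is the best probability of naming a true coordinate. Permuting the columns at random shows that $\OPT(m)$ is also the best guarantee of a randomized estimator for a worst-case support. Let $\widehat S_m$ consist of the $m$ indices with the largest $X_j^TY$.

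\begin{coro}\label{cor:screen}
Under the assumptions of Theorem~\ref{thm:main}, uniformly in $1\le m\le p$,
\[
\E|\widehat S_m\cap S^*|=\big(1-O(M^{-c})\big)\OPT(m).
\]
\end{coro}
\begin{proof}
Every estimator satisfies $\E|\widehat S\cap S^*|=\E\sum_{j\in\widehat S}\pi_j$. W.o.p.\ we have $\pi_j=(1+O(M^{-c}))\,b_j/(1+b_j)$ for all $j$, and $\widehat S_m$ maximizes the sum of the $b_j/(1+b_j)$. The exceptional event contributes $p^{-\omega(1)}$, which is negligible since $\OPT(m)\ge mk/p$.
\end{proof}

Our second main result needs no lower bound on $k$.

\begin{theorem}[Recovery of one coordinate]\label{thm:one}
Assume (A1) and $k=p^{\theta+o(1)}$ with $0\le\theta<1$. If $n\le(1-\epsilon)\none$, then $\OPT(1)\to0$. If $n\ge(1+\epsilon)\none$, then $\OPT(1)\to1$.
\end{theorem}

To compare this with the conjecture of \cite{GZ17}, suppose that $k/\sigma^2\to s\in[0,\infty]$. Then
\[
\frac{\none}{\sigma^2\log p}\ \longrightarrow\ 2\min\Big\{(1+s)(1-\sqrt\theta)^2,\ \frac{(1-\theta)s}{\log(1+s)}\Big\},
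\]
where the values at $s=0$ and $s=\infty$ are defined by continuity. The conjecture is true when this limit exceeds $1$, in particular when $s=\infty$ or $\theta=0$. It is false when the limit is below $1$.

The last result covers lists of all sizes.

\begin{theorem}\label{thm:lists}
Assume (A1), $k=p^{\theta+o(1)}$ with $0<\theta<1$, and $n\le(1-\epsilon)n^*$. Suppose that $n/(2v\log p)\to r$ and $m=p^{\gamma+o(1)}$ with $0\le\gamma\le1$. Put
\[
\Psi(\gamma)=\theta-\big(\sqrt{1-\gamma}-\sqrt r\big)_+^2 .
\]
Then $\OPT(m)=p^{\min\{\gamma,\Psi(\gamma)\}+o(1)}$. If $\Psi(\gamma)>\gamma$, then $\OPT(m)=(1-o(1))m$.
\end{theorem}

Theorems~\ref{thm:one} and~\ref{thm:lists} are proved in Section~\ref{sec:lists}. If $\sigma^2=o(k)$, then $r=0$ and $\OPT(m)=(mk/p)\,p^{o(1)}$. So no list improves on a random one by a polynomial factor. For $\theta<1/2$, the support of every $k$-sparse estimator, least squares included, is then disjoint from $S^*$ with probability tending to one.

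In general $r<1-\theta$, by \eqref{eq:mu} below. If $r>(1-\sqrt\theta)^2$, then $\Psi(\gamma)-\gamma$ has the same sign as $\gamma^*-\gamma$, where
\[
\gamma^*=\theta-\frac{(1-\theta-r)^2}{4r}\in(0,\theta).
\]
This gives the three phases in Table~\ref{tab}. For $0<s<\infty$, the limit of $\ncorr/n^*$ is below one exactly when $(1+1/s)\log(1+s)<(1+\sqrt\theta)/(1-\sqrt\theta)$. Thus the middle phase occurs at every finite signal-to-noise ratio once $\theta$ is close enough to $1$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
Sample size & Longest list that is almost entirely correct\\ \hline
$n<\min\{\ncorr,n^*\}$ & empty\\ \hline
$\ncorr<n<n^*$ & size $p^{\gamma^*+o(1)}$, found by screening\\ \hline
$n>n^*$ & size $(1+o(1))k$\\ \hline
\end{tabular}
\caption{The phases for $k=p^{\theta+o(1)}$. Each inequality is meant to hold by a factor $1+\epsilon$.}\label{tab}
\end{table}

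\section{The Overlap of Posterior Samples}\label{sec:overlap}

\subsection{Preliminaries}
Since $\log(1+k/\sigma^2)=-\log(1-k/v)\ge k/v$, we have $n^*\le2v\Lambda$. Hence
\begin{equation}\label{eq:mu}
n\le(1-\epsilon)n^*\quad\Longrightarrow\quad \mu^2\le2(1-\epsilon)\Lambda\le2L .
\end{equation}
Under (A1) this also gives $n\le p^{O(1)}$.

Let $\varphi_t$ be the density of $N(0,tI)$, in the dimension of its argument. For $|T|\le k$ and $y\in\R^n$ put
\[
w_T=\frac{\varphi_{v-|T|}(Y-X_T)}{\varphi_v(Y)},\qquad
f(y)=\binom pk^{-1}\sum_{|S|=k}\varphi_{\sigma^2}(y-X_S),\qquad
F(y)=\log\frac{f(y)}{\varphi_v(y)} .
\]
Given $X$, the vector $Y$ has density $f$. Let $\Q$ be the pure noise model, in which $Y\sim N(0,vI_n)$ is independent of $X$. Given $S^*=S$, the data have density $w_S$ with respect to $\Q$. Their unconditional density is $e^{F(Y)}$, and the posterior probability of $S$ is proportional to $w_S$. If $T\subseteq S$, then integrating $w_S$ over independent standard Gaussian columns $X_j$, $j\in S\setminus T$, gives $w_T$.

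\begin{lemma}\label{lem:mgf}
Let $U\sim N(0,s_1I_n)$ and $V\sim N(0,s_2I_n)$ be independent, and let $I=\frac n2\log(1+s_2/s_1)$. For $|\lambda|\le1$,
\[
\E\Big(\frac{\varphi_{s_1}(U)}{\varphi_{s_1+s_2}(U+V)}\Big)^{\lambda}\le e^{(\lambda+\lambda^2)I}.
\]
\end{lemma}
\begin{proof}
Put $\rho=s_2/(s_1+s_2)$, so that $I=-\frac n2\log(1-\rho)$. The logarithm of the ratio is $I+\frac12\sum_i(A_i^2-B_i^2)$, where $A_i,B_i$ are standard normal with correlation $\sqrt{1-\rho}$. The variables $A_i-B_i$ and $A_i+B_i$ are independent, and the product of their variances is $4\rho$. So $\frac12(A_i^2-B_i^2)$ is $\sqrt\rho$ times a product of two independent standard normals, and the expectation equals $e^{\lambda I}(1-\lambda^2\rho)^{-n/2}$. By convexity, $-\log(1-\lambda^2\rho)\le-\lambda^2\log(1-\rho)$.
\end{proof}

\subsection{Below the threshold}
Let $S,S'$ be independent samples from the posterior. Given the data, $(S,S')$ and $(S,S^*)$ have the same law.

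\begin{lemma}\label{lem:overlap}
Let $0\le n\le(1-\epsilon)n^*$ and $\kappa=(k/p)^{\epsilon^2/16}$. For $1\le\ell\le k$,
\[
\pr(|S\cap S^*|=\ell)\le3\binom k\ell\kappa^\ell .
\]
\end{lemma}
\begin{proof}
Put $t=\epsilon\ell\Lambda/4$ and $u=(1-\epsilon/2)\ell\Lambda$. We first discard two events. We have
\[
\pr(F(Y)<-t)=\E_\Q\big[e^{F(Y)}\one(F(Y)<-t)\big]\le e^{-t}\le\kappa^\ell .
\]
For $T\subseteq S^*$ of size $\ell$, Lemma~\ref{lem:mgf} applies to $w_T$ with
\[
I=-\frac n2\log\Big(1-\frac\ell v\Big)\le\frac\ell k\cdot\frac n2\log\Big(1+\frac k{\sigma^2}\Big)\le(1-\epsilon)\ell\Lambda,
\]
where we used convexity in $\ell$. Take $\lambda=\epsilon/4$. By Markov's inequality, the probability that $w_T>e^u$ for some such $T$ is at most $\binom k\ell e^{(\lambda+\lambda^2)I-\lambda u}\le\binom k\ell\kappa^\ell$.

With respect to $\Q$, the joint density of the data and $\{S^*=S_1,\,S=S_2\}$ is $\binom pk^{-2}w_{S_1}w_{S_2}e^{-F(Y)}$. For $T=S_1\cap S_2$, integration over the disjoint sets of columns $S_1\setminus T$ and $S_2\setminus T$ gives
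\[
\E_\Q\big[w_{S_1}w_{S_2}\one(w_T\le e^u)\big]=\E_\Q\big[w_T^2\one(w_T\le e^u)\big]\le e^u .
\]
The fraction of pairs with $|S_1\cap S_2|=\ell$ is at most $\binom k\ell(k/p)^\ell$. So the probability that $|S\cap S^*|=\ell$ and neither discarded event occurs is at most $\binom k\ell e^{t+u-\ell\Lambda}\le\binom k\ell\kappa^\ell$.
\end{proof}

Set
\[
\delta=M^{-\epsilon^2/32},\qquad c_0=\epsilon^2/64 .
\]
Then $\delta\ge\sqrt\kappa$ and $\delta k\ge\sqrt k$. For $\ell\ge\delta k$ we have $\binom k\ell\kappa^\ell\le(e\kappa/\delta)^\ell\le(e\sqrt\kappa)^\ell$. Summing over $\ell$, under (A2) and for large $p$ we obtain
\begin{equation}\label{eq:tail}
\pr(|S\cap S'|\ge t)\le e^{-c_0t\Lambda}\qquad\text{for all }t\ge\delta k .
\end{equation}

\subsection{Above the threshold}
The next lemma is a standard Gallager-type bound; compare \cite{JB12,SC17,RXZ19}. We include the proof to have the statement at every noise level.

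\begin{lemma}\label{lem:all}
If $p/k\to\infty$ and $n\ge(1+\epsilon)n^*$, then $\E|S\cap S^*|=(1-o(1))k$.
\end{lemma}
\begin{proof}
Condition on $S^*$. Let $T\subset S^*$ have size $k-d$, with $d\ge1$, and let $\Sigma_T$ be the sum of $w_{S_1}$ over the $k$-sets with $S_1\cap S^*=T$. For $\lambda=\epsilon/4$, these sets have posterior mass at most $\min\{1,\Sigma_T/w_{S^*}\}\le(\Sigma_T/w_{S^*})^\lambda$. Given $Y$ and the columns in $S^*$, the mean of $\Sigma_T$ is $\binom{p-k}dw_T$. Lemma~\ref{lem:mgf} applies to $w_{S^*}/w_T$ with $I=\frac n2\log(1+d/\sigma^2)$, which is at least $(1+\epsilon)d\Lambda$ by concavity in $d$. Jensen's inequality now gives
\[
\pr(|S^*\setminus S|=d)\le\binom kd\binom pd^{\lambda}e^{-\lambda(1-\lambda)(1+\epsilon)d\Lambda}\le\Big[\Big(\frac{ek}d\Big)^2e^{-\epsilon^2\Lambda/8}\Big]^d .
\]
For each fixed $\zeta>0$, the sum over $d\ge\zeta k$ tends to zero.
\end{proof}

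\section{Stability of the Likelihood Ratio}\label{sec:stable}

In this section we assume (A1), (A2) and $n\le(1-\epsilon)n^*$. The letter $C$ denotes absolute constants, and $p$ is large. Our goal is the following statement.

\begin{proposition}\label{prop:stable}
Let $g\sim N(0,2I_n)$ be independent of $(X,Y)$. Then w.o.p.
\[
|F(Y+g)-F(Y)|\le\delta^{1/4}.
\]
\end{proposition}

\subsection{Roadmap of the proof}
When $\sigma\ll1$, the density $f$ is a mixture of peaks much narrower than $g$, so the proposition does not follow from the smoothness of the individual peaks. We first show that $F$ is nearly constant on the $n$ coordinate lines through $Y$. On each line, $F$ is determined by the projection of a leave-one-out posterior on a fresh Gaussian vector. We then add the coordinates of $g$ one by one. As long as the current point has the same property, $F$ hardly changes. As long as $F$ has not dropped, a change of variables shows that the current point is very unlikely to lose the property.

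\subsection{A local limit theorem for one sample}
Let $\langle\cdot\rangle$ denote the average over independent samples $S,S^1,S^2,\dots$ from the posterior given $n-1$ of the observations. Let $x\sim N(0,I_p)$ be independent of these observations. Put
\[
a=\frac{\sigma^2}v,\qquad \zeta_S=\frac1{\sqrt v}\sum_{j\in S}x_j,\qquad h(u)=\big\langle\varphi_a(u-\zeta_S)\big\rangle,\qquad H(u)=\frac{h(u)}{\varphi_1(u)}\quad(u\in\R).
\]

\begin{lemma}\label{lem:llt}
W.o.p., $|(\log H)'(u)|\le\delta^{1/3}$ and $|(\log H)''(u)|\le\delta^{1/3}$ for all $|u|\le2L$.
\end{lemma}

We use the Maurey--Pisier inequality \cite[Theorem 2.2]{Pis86} in the following form. For a smooth function $G$ of a standard Gaussian vector, and for $q\ge2$,
\begin{equation}\label{eq:pisier}
\big(\E|G-\E G|^q\big)^{1/q}\le C\sqrt q\,\big(\E\|\nabla G\|_2^q\big)^{1/q}.
\end{equation}
It extends to complex $G$ by taking real and imaginary parts.

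\begin{proof}
To obtain relative error bounds in the tails, we tilt $h$. Fix an integer $\lambda$ with $|\lambda|\le3L$, and let
\[
d(u)=\varphi_1(u-\lambda)\big(H(u)-1\big)=e^{\lambda u-\lambda^2/2}\big(h(u)-\varphi_1(u)\big).
\]
With $z=\lambda+\mathrm i\xi$, the Fourier transform of this Schwartz function is
\begin{equation}\label{eq:D}
D(\xi)=\int e^{\mathrm i\xi u}d(u)\,du=e^{-\lambda^2/2+az^2/2}\big\langle e^{z\zeta_S}\big\rangle-e^{-\lambda^2/2+z^2/2}.
\end{equation}
On $|u-\lambda|\le1$, the function $1/\varphi_1(u-\lambda)$ and its first two derivatives are bounded by $C$. By Fourier inversion, on this interval
\begin{equation}\label{eq:inversion}
|H-1|+|H'|+|H''|\le C\int(1+\xi^2)|D(\xi)|\,d\xi .
\end{equation}
We show that the integral is at most $2L^{10}\sqrt\delta$ w.o.p., uniformly in $\lambda$. Since $L^{10}\sqrt\delta=o(\delta^{1/3})$ by (A2), a union bound over $\lambda$ then proves the lemma.

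For fixed sets, $\zeta_{S^i}$ has variance $k/v=1-a$, and the covariance of $\zeta_{S^i}$ and $\zeta_{S^{i'}}$ is
\[
\rho_{ii'}=|S^i\cap S^{i'}|/v\in[0,1-a].
\]
Bound \eqref{eq:tail}, applied with $n-1$ observations, gives
\begin{equation}\label{eq:rho}
\E\langle\one(\rho_{12}>\delta)\rangle\le e^{-c_0\sqrt k\Lambda},\qquad \E\langle\one(\rho_{12}>1/2)\rangle\le e^{-c_0k\Lambda/2}.
\end{equation}

\medskip\noindent\textbf{Case 1: $|\xi|\le L^2$.}
The mean of $D(\xi)$ over $x$ is zero. Put $e_S=\exp(\lambda\zeta_S-(1-a)\lambda^2/2)$. Differentiating \eqref{eq:D} gives $|\partial D/\partial x_j|\le|z|v^{-1/2}\langle\one(j\in S)e_S\rangle$, and therefore
\[
\|\nabla_xD(\xi)\|_2^2\le|z|^2R,\qquad R=\langle\rho_{12}\,e_{S^1}e_{S^2}\rangle .
\]
Let $q=\lceil L\rceil$. We write $R^q$ using $2q$ posterior samples and integrate over $x$:
\[
\E R^q=\E\Big\langle\prod_{i=1}^q\rho_{2i-1,2i}\ \exp\Big(\lambda^2\sum_{1\le i<i'\le2q}\rho_{ii'}\Big)\Big\rangle .
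\]
There are at most $2q^2$ pairs. Splitting according to whether all the $\rho_{ii'}$ are at most $\delta$, and using \eqref{eq:rho}, we get
\[
\E R^q\le\delta^qe^{2q^2\lambda^2\delta}+2q^2e^{2q^2\lambda^2-c_0\sqrt k\Lambda}\le2\delta^q .
\]
The last step uses $q^2\lambda^2=O(L^4)$, $\delta L^4\to0$, $L^4=o(\sqrt k)$ and $\delta^q\ge e^{-2L^2}$. Apply \eqref{eq:pisier} with exponent $2q$ conditionally on the $n-1$ observations, and then average the $2q$-th powers. This gives $(\E|D(\xi)|^{2q})^{1/2q}\le C|z|\sqrt{q\delta}$. Here $|z|\le2L^2$, so by Minkowski's inequality
\[
\Big[\E\Big(\int_{|\xi|\le L^2}(1+\xi^2)|D(\xi)|\,d\xi\Big)^{2q}\Big]^{1/2q}\le CL^9\sqrt\delta .
\]
This part of the integral therefore exceeds $L^{10}\sqrt\delta$ with probability at most $(C/L)^{2q}=p^{-\omega(1)}$.

\medskip\noindent\textbf{Case 2: $|\xi|>L^2$.}
The second term of \eqref{eq:D} has modulus $e^{-\xi^2/2}$. Using two posterior samples and integrating over $x$, the mean squared modulus of the first term is
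\[
\E\big\langle e^{\lambda^2\rho_{12}-\xi^2(1-\rho_{12})}\big\rangle\le e^{\lambda^2}\big(e^{-\xi^2/2}+e^{-c_0k\Lambda/2}e^{-a\xi^2}\big),
\]
by \eqref{eq:rho} and $1-\rho_{12}\ge a$. Taking square roots and integrating,
\[
\E\int_{|\xi|>L^2}(1+\xi^2)|D(\xi)|\,d\xi\le Ce^{5L^2}\big(e^{-L^4/8}+a^{-3/2}e^{-c_0k\Lambda/4}\big).
\]
By (A1), $\log(1/a)=2k\Lambda/n^*=o(k\Lambda)$, and by (A2), $L^4=o(k\Lambda)$. So the right side is at most $e^{-L^3}$. By Markov's inequality this part of the integral is at most $\sqrt\delta$ w.o.p.
\end{proof}

\subsection{From one sample to all samples}
\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\R^n$. Given $X$, call $y\in\R^n$ \emph{regular} if for all $i\in[n]$ and all $|t|\le L$,
\[
|\partial_iF(y+t\mathbf e_i)|\le\delta^{1/3}/\sqrt v,\qquad |\partial_i^2F(y+t\mathbf e_i)|\le\delta^{1/3}/v .
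\]
Let $\mathcal B=\mathcal B(X)$ be the set of points that are not regular. Let $H_i$ be the function of Lemma~\ref{lem:llt} when observation $i$ is left out and $x$ is row $i$ of $X$. This row is independent of the other observations. Factoring coordinate $i$ out of $f$ and $\varphi_v$ shows that
\[
F(Y+t\mathbf e_i)-\log H_i\big((Y_i+t)/\sqrt v\big)
\]
does not depend on $t$. W.o.p., $|Y_i|\le L\sqrt v$ for all $i$. Since $v\ge1$ and $n\le p^{O(1)}$, Lemma~\ref{lem:llt} gives
\begin{equation}\label{eq:regular}
\pr(Y\in\mathcal B)=p^{-\omega(1)}.
\end{equation}

For $0\le i\le n$ put $g^i=(g_1,\dots,g_i,0,\dots,0)$ and $Y^i=Y+g^i$. Let $\tau$ be the first $i$ with $Y^i\in\mathcal B$, and $\tau=\infty$ if there is none. The process
\[
N_i=\sum_{l=1}^ig_l\,\partial_lF(Y^{l-1})\,\one(\tau\ge l)
\]
is a martingale. Given $X,Y,g^{l-1}$, its $l$-th increment is a centered Gaussian of variance at most $2\delta^{2/3}/v$. By \eqref{eq:mu} these bounds sum to at most $4\delta^{2/3}L$, so $\pr(|N_i|>\delta^{1/3}L^2)\le2e^{-L^3/8}$. Hence the event
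\[
\mathcal E=\big\{|g_i|\le L\text{ and }|N_i|\le\delta^{1/3}L^2\text{ for all }i\big\}
\]
holds w.o.p. On $\mathcal E$, for every $i\le\min\{\tau,n\}$, Taylor's formula at the regular points $Y^0,\dots,Y^{i-1}$ gives
\begin{equation}\label{eq:walk}
|F(Y^i)-F(Y)|\le\delta^{1/3}L^2+\frac{nL^2\delta^{1/3}}{2v}\le2\delta^{1/3}L^3\le\delta^{1/4}.
\end{equation}

It remains to bound $\pr(\mathcal E,\,\tau\le n)$. Estimate \eqref{eq:walk} includes $i=\tau$. So on $\mathcal E\cap\{\tau=i\}$ we have both $Y+g^i\in\mathcal B$ and $F(Y)\le F(Y+g^i)+1$. Given $X$ and $g$, the vector $Y$ has density $e^F\varphi_v$. The conditional probability that both relations hold is thus at most
\[
e\int\one(y+g^i\in\mathcal B)\,e^{F(y+g^i)}\varphi_v(y)\,dy
=e\int_{\mathcal B}f(y)\,\frac{\varphi_v(y-g^i)}{\varphi_v(y)}\,dy .
\]
Averaging over $X$ and $g$,
\[
\pr(\mathcal E,\,\tau=i)\le e\,\E\Big[\one(Y\in\mathcal B)\frac{\varphi_v(Y-g^i)}{\varphi_v(Y)}\Big].
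\]
Unconditionally $Y\sim N(0,vI_n)$, independently of $g$. So the ratio has second moment
\[
\E e^{\|g^i\|_2^2/v}=(1-4/v)^{-i/2}\le e^{3n/v}\le p^6 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:regular},
\[
\pr(\mathcal E,\,\tau\le n)\le e(n+1)p^3\,\pr(Y\in\mathcal B)^{1/2}=p^{-\omega(1)}.
\]
Therefore \eqref{eq:walk} holds with $i=n$ w.o.p.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first compare the correlations $X_j^TY$ with a Gaussian sequence model. Write $w_j=w_{\{j\}}$.

\begin{lemma}\label{lem:coupling}
Assume (A2) and $\mu^2\le2L$. The model can be coupled with i.i.d.\ standard normal variables $G_1,\dots,G_p$, independent of $S^*$, so that the following holds. Put $Z_j=\mu\beta^*_j+G_j$ and $\tilde w_j=e^{\mu Z_j-\mu^2/2}$. W.o.p., for all $j$,
\[
\frac{X_j^TY}{\|Y\|_2}=Z_j+O(k^{-1/3}),\qquad \frac pk\,b_j=\big(1+O(k^{-1/3})\big)\tilde w_j,\qquad w_j=\big(1+O(k^{-1/3})\big)\tilde w_j .
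\]
\end{lemma}
\begin{proof}
Generate $(X',Y')$ from the model with support $S^*$, and independently draw $Y\sim N(0,vI_n)$. Set $X_j=X_j'+\beta^*_j(Y-Y')/v$. Given $S^*$, the family $(X'_j-\beta_j^*Y'/v)_j$ is independent of $Y'$, so $(S^*,X,Y)$ has the right law. Let $G_j=Y^TX'_j/\|Y\|_2$. Then
\[
\frac{X_j^TY}{\|Y\|_2}=G_j+\beta_j^*\Big(\frac{\|Y\|_2}v-\frac{Y^TY'}{v\|Y\|_2}\Big).
\]
By Gaussian concentration, w.o.p.\ $\|Y\|_2/\sqrt v$ and all the $\|X_j\|_2$ are $\sqrt n+O(L)$, all the $|G_j|$ are at most $L$, and $|Y^TY'|\le L\sqrt v\|Y\|_2$. Thus $X_j^TY/\|Y\|_2=Z_j+O(L/\sqrt v)$. Multiplying by $\|Y\|_2/v=\mu+O(L/\sqrt v)$ gives $X_j^TY/v=\mu Z_j+O(L^2/\sqrt v)$. Finally,
\[
\log w_j=-\frac n2\log\Big(1-\frac1v\Big)+\frac{X_j^TY}{v-1}-\frac{\|X_j\|_2^2+\|Y\|_2^2/v}{2(v-1)}=\frac{X_j^TY-n/2}v+O\Big(\frac{L^2}{\sqrt v}\Big).
\]
By (A2), $L^2/\sqrt v=o(k^{-1/3})$.
\end{proof}

From now on the assumptions of Theorem~\ref{thm:main} are in force. If $p$ and $k$ are decreased by bounded amounts, then (A1) and (A2) persist, $M$ changes by a factor $1+o(1)$, and the new threshold is at least $(1-o(1))n^*$. So our results apply to such a reduced model with $\epsilon/2$ in place of $\epsilon$.

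For $j\ne l$ let $F^{jl}$ be the function $F$ of the model with columns $[p]\setminus\{j,l\}$ and sparsity $k-1$. Its reference density is $\varphi_{v-1}$. Define
\[
\pi_{jl}=\pr(j\in S^*,\,l\notin S^*\mid X,Y),\qquad \Delta_{jl}=F^{jl}(Y-X_j)-F^{jl}(Y-X_l)=-\Delta_{lj}.
\]
By Bayes' rule, $\pi_{jl}=\binom{p-2}{k-1}\binom pk^{-1}w_j\,e^{F^{jl}(Y-X_j)-F(Y)}$. This gives the exchange identity
\begin{equation}\label{eq:exchange}
w_l\,\pi_{jl}=e^{\Delta_{jl}}\,w_j\,\pi_{lj}.
\end{equation}
We will sum it over $l$, leaving out the very large weights. Let $\eta=M^{-\epsilon^2/600}$ and $J=\{l:w_l\le p/k\}$. Given the data, call a $k$-set $S$ \emph{typical} if
\begin{enumerate}
\item[(i)] $|\Delta_{jl}|\le\eta$ for all $j\in S$ and $l\notin S$;
\item[(ii)] $|S\cap J|\ge(1-\eta)k$;
\item[(iii)] $\big|\sum_{l\in J\setminus S}w_l-p\big|\le\eta p$.
\end{enumerate}

\begin{lemma}\label{lem:typical}
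The set $S^*$ is typical w.o.p.
\end{lemma}
\begin{proof}
Condition on $j\in S^*$ and $l\notin S^*$. Then $Y-X_j$ is the response of the reduced model that defines $F^{jl}$. The vector $g=X_j-X_l\sim N(0,2I_n)$ is independent of that model, and $Y-X_l=(Y-X_j)+g$. Proposition~\ref{prop:stable} gives $|\Delta_{jl}|\le(1+o(1))M^{-\epsilon^2/512}\le\eta$ w.o.p. A union bound proves (i).

By Lemma~\ref{lem:coupling}, w.o.p.\ the set $J$ contains $\{l:\tilde w_l\le p/(2k)\}$ and is contained in $\{l:\tilde w_l\le2p/k\}$. Let $t$ be either of these two cutoffs, and let $\lambda=\epsilon/2$. By a Gaussian change of measure and \eqref{eq:mu},
\[
\pr(\tilde w_l>t\mid l\in S^*)=\E[\tilde w_l\one(\tilde w_l>t)\mid l\notin S^*]\le t^{-\lambda}e^{\lambda(1+\lambda)\mu^2/2}\le2(k/p)^{\epsilon^2/4}=o(\eta).
\]
Given $S^*$, the $\tilde w_l$ are independent. The sum $\sum_{l\in S^*}\one(\tilde w_l\le t)$ has mean $(1-o(\eta))k$. The sum $\sum_{l\notin S^*}\tilde w_l\one(\tilde w_l\le t)$ has mean $(1-o(\eta))p$, and its terms lie in $[0,2p/k]$. By the Chernoff bound, each sum has relative deviation at most $\eta/2$, except with probability $e^{-\Omega(\eta^2k)}=p^{-\omega(1)}$. Since $w_l=(1+o(\eta))\tilde w_l$, this proves (ii) and (iii).
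\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\alpha$ be the posterior mass of the sets that are not typical. By Lemma~\ref{lem:typical}, $\E\alpha=p^{-\omega(1)}$. So w.o.p.\ $\alpha\le(\E\alpha)^{1/2}=p^{-\omega(1)}$.

If $|\Delta_{jl}|>\eta$, then no typical set contains exactly one of $j$ and $l$, and hence $\pi_{jl},\pi_{lj}\le\alpha$. If $|\Delta_{jl}|\le\eta$ we use \eqref{eq:exchange}. In both cases
\begin{equation}\label{eq:approx}
|w_l\pi_{jl}-w_j\pi_{lj}|\le2\eta\,w_j\pi_{lj}+(w_j+w_l)\alpha .
\end{equation}
The set $J$ is a function of the data, and $\sum_{l\in J}w_l\le p^2$. So (iii) and (ii) give
\begin{align*}
\sum_{l\in J\setminus\{j\}}w_l\pi_{jl}&=\E\Big[\one(j\in S^*)\sum_{l\in J\setminus S^*}w_l\ \Big|\ X,Y\Big]=(1+O(\eta))\,p\,\pi_j+O(p^2\alpha),\\
\sum_{l\in J\setminus\{j\}}\pi_{lj}&=\E\big[\one(j\notin S^*)\,|S^*\cap J|\ \big|\ X,Y\big]=(1+O(\eta))\,k(1-\pi_j)+O(k\alpha).
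\end{align*}
Summing \eqref{eq:approx} over $l\in J\setminus\{j\}$, we obtain for every $j$
\begin{equation}\label{eq:balance}
p\,\pi_j=(1+O(\eta))\,kw_j(1-\pi_j)+O\big(p^2(1+w_j)\alpha\big).
\end{equation}

Fix $A>0$. By Lemma~\ref{lem:coupling} and $\mu^2\le2L$, there is $B=B(A)$ such that, with probability $1-O(p^{-A})$,
\begin{equation}\label{eq:range}
p^{-B}\le w_j,\,b_j\le p^B\qquad\text{for all }j .
\end{equation}
One of $\pi_j$ and $1-\pi_j$ is at least $1/2$. So under \eqref{eq:range} the larger of $p\pi_j$ and $kw_j(1-\pi_j)$ is at least $p^{-B}/2$. For large $p$, the additive error in \eqref{eq:balance} is at most $\eta$ times this quantity. Hence
\[
\frac{\pi_j}{1-\pi_j}=(1+O(\eta))\frac kp\,w_j=(1+O(\eta))\,b_j ,
\]
with implied constants that do not depend on $A$. Since $A$ is arbitrary, this holds w.o.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $T\subseteq U$ with $|U|<m$. Given $S^*\cap U=T$, the columns outside $U$ and the vector $Y-X_T$ form a reduced model, independent of the columns in $U$. Its posterior marginals are the numbers $\pr(j\in S^*\mid X,Y,\,S^*\cap U=T)$, for $j\notin U$. By part (a), w.o.p.\ under the conditional law their odds are
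\[
\big(1+O(M^{-c})\big)\frac{k-|T|}{p-|U|}\exp\Big(\frac{X_j^T(Y-X_T)-n/2}{v-|T|}\Big)=\big(1+O(M^{-c})\big)b_j ,
\]
where $c=\epsilon^2/2400$. For the equality we used that w.o.p.\ $|X_j^TX_T|=O(L\sqrt n+L^2)$ and $|X_j^TY|+n=O(vL^2)$.

Let $\mathcal F_{U,T}$ be the event that this estimate of the conditional odds fails for some $j\notin U$. It is determined by the data, so
\[
\E\big[\one(\mathcal F_{U,T})\,\pr(S^*\cap U=T\mid X,Y)\big]=\pr(\mathcal F_{U,T},\ S^*\cap U=T)=p^{-\omega(1)}.
\]
By Markov's inequality and a union bound, there is a deterministic $\alpha'=p^{-\omega(1)}$ with the following property. W.o.p., $\mathcal F_{U,T}$ does not occur for any pair $(U,T)$ with $\pr(S^*\cap U=T\mid X,Y)>\alpha'$.

Assume this and \eqref{eq:range}, and argue by induction on $|U|$. The claim is trivial for $U=\emptyset$. If it holds for $U$, then $\pr(S^*\cap U=T\mid X,Y)\ge\frac12(2p^B)^{-m}>\alpha'$ for all $T\subseteq U$. So the estimate of the conditional odds applies, and gives the claim for $U\cup\{j\}$. The implied constant depends on $m$ but not on $A$, so again the conclusion holds w.o.p.
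\end{proof}

\section{Lists and the Recovery of One Coordinate}\label{sec:lists}

\begin{proof}[Proof of Theorem~\ref{thm:lists}]
Put $u=\sqrt{1-\gamma}$, and note that $\mu=(\sqrt r+o(1))\sqrt{2L}$. We use the coupling of Lemma~\ref{lem:coupling}.

\medskip\noindent\textbf{Upper bound.}
Since $\OPT(m)\le\min\{m,k\}$, we may assume $u>\sqrt r$. Let
\[
t=\frac{2k}p\exp\big(\mu u\sqrt{2L}-\mu^2/2\big)=p^{\theta-1+2u\sqrt r-r+o(1)} .
\]
By Theorem~\ref{thm:main} and Lemma~\ref{lem:coupling}, w.o.p.\ every $j$ with $\pi_j>t$ has $Z_j>u\sqrt{2L}$. For any estimator with $|\widehat S|=m$,
\begin{align*}
\E\sum_{j\in\widehat S}\pi_j&\le mt+\E\sum_j\pi_j\one(\pi_j>t)=mt+\E\big|\{j\in S^*:\pi_j>t\}\big|\\
&\le mt+k\,\pr\big(\mu+G_1>u\sqrt{2L}\big)+p^{-\omega(1)} .
\end{align*}
Both main terms equal $p^{\theta-(u-\sqrt r)^2+o(1)}=p^{\Psi(\gamma)+o(1)}$.

\medskip\noindent\textbf{Lower bound.}
Fix $u'>u$, and let
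\[
K_1=\big|\{j\in S^*:Z_j>u'\sqrt{2L}\}\big|,\qquad K_0=\big|\{j\notin S^*:Z_j>u'\sqrt{2L}-1\}\big| .
\]
These are independent binomial variables with
\[
\E K_1=p^{\theta-(u'-\sqrt r)_+^2+o(1)},\qquad \E K_0=p^{1-u'^2+o(1)}=o(m).
\]
On the event of Lemma~\ref{lem:coupling}, if $\widehat S_m$ misses an index counted by $K_1$, then every index of $\widehat S_m\setminus S^*$ is counted by $K_0$. So w.o.p.
\[
|\widehat S_m\cap S^*|\ge\min\{K_1,\,m-K_0\}.
\]
We have $\pr(K_0\le m/2)\to1$. Also $\E\min\{K_1,m/2\}=\Omega(\min\{\E K_1,m\})$. Indeed, $\pr(K_1\ge1)\ge1-e^{-\E K_1}$, and $\pr(K_1\ge\E K_1/2)\ge1/2$ when $\E K_1\ge2$. Letting $u'\downarrow u$ gives $\OPT(m)\ge p^{\min\{\gamma,\Psi(\gamma)\}-o(1)}$.

If $\Psi(\gamma)>\gamma$, choose $u'$ so close to $u$ that $\E K_1/m\to\infty$. Then $\pr(K_1\ge m)\to1$ and $K_0/m\to0$ in probability. Hence $\OPT(m)=(1-o(1))m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
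It suffices to show that every subsequence has a further subsequence along which the claim holds.

\medskip\noindent\textbf{Case 1: $n\le(1-\epsilon)\none$.}
Suppose $\theta>0$. We may assume that $n/(2vL)$ converges to some $r\le(1-\epsilon)(1-\sqrt\theta)^2$. Then $\Psi(0)=\theta-(1-\sqrt r)^2<0$, and Theorem~\ref{thm:lists} with $m=1$ gives $\OPT(1)\to0$. If $\theta=0$, then $k\kappa\to0$, and Lemma~\ref{lem:overlap} gives
\[
\OPT(1)^2=\big(\E\max_j\pi_j\big)^2\le\E\sum_j\pi_j^2=\E|S\cap S^*|\le3k\kappa(1+\kappa)^{k-1}\to0 .
\]

\medskip\noindent\textbf{Case 2: $n\ge(1+\epsilon)\none$.}
Suppose first that $\ncorr\ge(1-\epsilon/3)n^*$. Then $n\ge(1+\epsilon/3)n^*$. By Lemma~\ref{lem:all}, a random element of a posterior sample lies in $S^*$ with probability tending to one.

Suppose now that $\ncorr<(1-\epsilon/3)n^*$. This forces $\theta>0$, because $n^*\le2vL$. Keep only $\lceil(1+\epsilon/4)\ncorr\rceil$ of the samples. For large $p$ this number is at most $n$ and at most $(1-\epsilon/12)n^*$. Theorem~\ref{thm:lists} applies with $r=(1+\epsilon/4)(1-\sqrt\theta)^2$. Since $\Psi(0)>0$, it gives $\OPT(1)\to1$.
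\end{proof}

\section{Conclusions and Open Questions}

Theorem~\ref{thm:main} shows how far the negative half of the all-or-nothing theorem can be strengthened. Below $n^*$, the information about each coordinate is asymptotically that in its correlation with $Y$. In particular, all posterior marginals can be approximated in $O(np)$ operations, so selecting a list of variables has no computational gap there. The gap conjectured in \cite{GZ17} can open, for this task, only at $n^*$.

Several questions remain. Our estimates stop at $(1-\epsilon)n^*$, and we do not describe the marginals when $n=(1+o(1))n^*$. Theorem~\ref{thm:main} also leaves out the cases where $k$ or $p/k$ is polylogarithmic in $p$. It would be interesting to know how fast $|U|$ may grow before the product formula fails for some set $U$. Finally, the proof of Lemma~\ref{lem:llt} relies on Gaussian rows. For a $\pm1$ design and small $\sigma$ the lemma is false, because the responses lie near a lattice. We do not know whether the formula for the marginals survives below the recovery threshold of that design.

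\end{document}
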